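# Reachability in Simple Neural Networks, Without Gadgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sälzer and Lange showed that reachability is NP-complete for neural networks with piecewise linear activations. They also showed that it remains hard with one hidden layer and one output, or with parameters drawn from zero, one negative and one positive number. We give a shorter proof. All lower bounds follow from one observation: give each vertex of a graph a ReLU node that subtracts the inputs of its neighbours from its own input. On every non-negative input, the nodes with positive output then form an independent set. Inputs therefore need neither be forced to Boolean values nor rounded, and one network meets the restrictions on depth, output dimension and parameters simultaneously. The upper bound needs only Cramer's rule.

**Keywords:** neural network verification, reachability, NP-completeness, independent sets

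## 1. Introduction

A neural network that takes part in critical decisions should come with a guarantee that no admissible input produces a dangerous output. The search for a violation is the reachability problem REACH: given a network and linear constraints on its inputs and outputs, is there an input under which all constraints hold? Its NP-completeness explains why complete verification methods scale poorly in the worst case, so it is worth having a proof that can be checked quickly.

The result was stated by Katz et al. [1]. Sälzer and Lange [2] found gaps in both bounds and closed them; the lower bound was also repaired in [3]. The obstacle to a hardness proof is that inputs are real numbers, so a network simulating a formula may accept a fractional input that represents no assignment. In [2] such inputs are excluded by one gadget per variable. Variants of this reduction from 3SAT cover networks of restricted structure. A further construction, with seven kinds of gadgets, eight layers and many outputs, covers weights and biases from $\{-c,0,d\}$.

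Nguyen [4] recently streamlined this approach. His single-output network uses $n+m+1$ hidden nodes for $n$ variables and $m$ constraints, and adds a penalty for fractional inputs to a penalty for violated constraints. Froese, Grillo and Skutella [5] use the cut function $\sum_{uv\in E}w_{uv}|x_u-x_v|$ instead, which also yields hardness of verification on any input region with interior. They need no penalty, but they have to decompose a real input into cut vectors. Even the simplest form of that idea, a reduction from MAX-CUT over the unit cube, needs a convexity argument to pass from real to Boolean inputs.

We remove this step altogether. Our reduction is the identity

$$
\max_{x\in[0,1]^V}\ \sum_{v\in V}\mathrm{ReLU}\Bigl(x_v-\sum_{u\sim v}x_u\Bigr)=\alpha(G),
$$

where $\alpha(G)$ is the independence number of the graph $G=(V,E)$. The discrete solution is read off from which nodes have positive output, and this works for fractional inputs exactly as it does for Boolean ones.

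The identity has relatives. Polynomial and fractional expressions for $\alpha(G)$ as a maximum over the cube are known in global optimisation [6, 7]. Jordan and Dimakis [8] already encoded independent sets in deeper ReLU networks, setting each vertex against its neighbours, to show that Lipschitz constants are hard to approximate. Our contribution is the use of the formula above to obtain all the lower bounds of [2].

Section 3 proves NP-completeness. For membership we keep the idea of [2], which is to fix a linear piece at each node, but we need no algorithm for linear programming. Section 4 derives the restricted cases, and Section 5 concludes. The only complexity result we import is the NP-hardness of INDEPENDENT SET.

## 2. Preliminaries

A function $\sigma:\mathbb R\to\mathbb R$ is *piecewise linear (PWL)* if $\mathbb R$ is partitioned into finitely many intervals, on each of which $\sigma$ is affine. Continuity is not required. Such a function is given by listing its intervals and affine maps. Examples are the identity and $\mathrm{ReLU}(s)=\max(0,s)$. All numbers in an instance, including breakpoints, are rational and written in binary.

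A *neural network (NN)* consists of an input layer, some hidden layers and an output layer of nodes. The input nodes hold the input. Every other node $v$ has the value

$$
y_v=\sigma_v\bigl(s_v(y)\bigr),\qquad s_v(y)=b_v+\sum_u w_{uv}\,y_u. \tag{1}
$$

Here $u$ ranges over the preceding layer, the $w_{uv}$ are *weights*, $b_v$ is the *bias*, and $\sigma_v$ is a PWL *activation*. We write $N(x)$ for the values of the output layer of $N$ on input $x$. In a *ReLU network* every activation is ReLU. The class $\mathit{NN}(P)$ contains the networks whose weights and biases all lie in $P$.

A *specification* is a conjunction of non-strict linear inequalities. It is *simple* if each inequality involves only one variable. An instance of REACH is a triple $(N,\varphi_{\rm in},\varphi_{\rm out})$. It is positive if some real vector $x$ satisfies $\varphi_{\rm in}$ while $N(x)$ satisfies $\varphi_{\rm out}$.

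Graphs are finite, undirected and loopless, and $u\sim v$ means that $u$ and $v$ are adjacent. A set of pairwise non-adjacent vertices is *independent*, and $\alpha(G)$ is the largest size of such a set. INDEPENDENT SET asks, given $G$ and $k$, whether $\alpha(G)\ge k$. It is NP-complete, being Karp's CLIQUE problem [9] for the complement graph.

## 3. REACH is NP-complete, by elementary arguments

### 3.1. Membership in NP

Our witness is the list of all node values. To bound its size we use a textbook fact (see [10, Chapter 10]). We include the proof, with the strict inequalities that discontinuous activations require.

**Lemma 3.1.** If a finite system of strict and non-strict linear inequalities with rational coefficients has a real solution, then it has a rational solution of size polynomial in the size of the system.

*Proof.* Clear denominators and add a new variable $t$ with the constraint $t\ge1$. Replace each $a\cdot x\le b$ by $a\cdot x\le bt$, and each $a\cdot x<b$ by $a\cdot x\le bt-1$. A solution $x$ of the old system gives the solution $(tx,t)$ of the new one for large $t$. A solution $(x,t)$ of the new system gives the solution $x/t$ of the old one.

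Now write each variable as a difference of two non-negative ones and add slack variables. It remains to find a small solution of a solvable system $Bz=g$, $z\ge0$, of polynomial size and with integer coefficients.

Take a solution $z$ with the least number $r$ of non-zero entries. The corresponding columns of $B$ are linearly independent. Otherwise $Bw=0$ for some $w$ that has a positive entry and vanishes wherever $z$ does. Then $z-\mu w$ with $\mu=\min\{z_i/w_i : w_i>0\}$ would be a solution with fewer non-zero entries.

So the non-zero entries of $z$ solve a non-singular $r\times r$ subsystem. By Cramer's rule they are quotients of integers of absolute value at most $r!\,M^r$, where $M$ is the largest absolute value of an entry of $B$ or $g$. These integers have polynomially many bits. ∎

**Theorem 3.2.** REACH is in NP.

*Proof.* Call a vector $y$ of node values a *valid run* if it satisfies (1) and both specifications. An instance is positive exactly if it has a valid run. Whether a rational vector is a valid run can be checked node by node in polynomial time. It therefore suffices to show that a positive instance has a rational valid run of polynomial size.

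Let $y^*$ be any valid run. For each non-input node $v$, let $J_v$ be the interval of $\sigma_v$ containing $s_v(y^*)$, and let $\ell_v$ be the affine map of $\sigma_v$ on $J_v$. Consider both specifications together with the conditions

$$
s_v(y)\in J_v,\qquad y_v=\ell_v(s_v(y))\qquad\text{for all non-input nodes }v.
$$

This is a system of linear inequalities of polynomial size. It is solved by $y^*$, and each of its solutions is a valid run. Lemma 3.1 provides a small rational one. ∎

Restricting this run to the input layer gives the bound that was missing in [1] and supplied in [2, Corollary 3.4].

**Corollary 3.3.** Every positive instance of REACH is witnessed by a rational input of polynomial size.

### 3.2. NP-hardness

For a graph $G=(V,E)$ and a number $\lambda\ge1$, let

$$
h_v(x)=\mathrm{ReLU}\Bigl(x_v-\lambda\sum_{u\sim v}x_u\Bigr),\qquad F_\lambda(x)=\sum_{v\in V}h_v(x).
$$

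Only $\lambda=1$ is needed before Section 4.2.

**Lemma 3.4.** The maximum of $F_\lambda$ on $[0,1]^V$ is $\alpha(G)$.

*Proof.* Let $x\in[0,1]^V$ and $S=\{v : h_v(x)>0\}$. If $v\in S$, then $x_v>x_u$ for every neighbour $u$ of $v$. Two adjacent vertices cannot both have this property, so $S$ is independent. Since each $h_v(x)\le1$, we get $F_\lambda(x)\le|S|\le\alpha(G)$.

Conversely, let $x$ be the indicator vector of a largest independent set. Then $h_v(x)=1$ for each of its vertices $v$, so $F_\lambda(x)\ge\alpha(G)$. ∎

For example, the path on three vertices gives

$$
F_1(x)=\mathrm{ReLU}(x_1-x_2)+\mathrm{ReLU}(x_2-x_1-x_3)+\mathrm{ReLU}(x_3-x_2).
$$

On the fractional input $(0.9,\,0.2,\,0.7)$ the summands are $0.7$, $0$ and $0.5$, which exhibits the independent set $\{1,3\}$.

**Theorem 3.5.** REACH is NP-hard, even for ReLU networks with one hidden layer and one output, and simple specifications.

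*Proof.* Given $(G,k)$, let $N_G$ have the inputs $x_v$, the hidden nodes $h_v$ with $\lambda=1$, and one output node $y$ that adds up the $h_v$. This sum is non-negative, so $N_G$ computes $F_1$ whether the output activation is ReLU or the identity. Put

$$
\varphi_{\rm in}=\bigwedge_{v\in V}(0\le x_v\le1),\qquad \varphi_{\rm out}=(y\ge k).
$$

The instance is constructed in polynomial time. By Lemma 3.4 it is positive if and only if $\alpha(G)\ge k$. ∎

Theorems 3.2 and 3.5 together show that REACH is NP-complete. Theorem 3.5 contains Theorem 3.9, Corollary 3.11 and Theorem 4.1 of [2].

## 4. The same network settles the restricted cases

The remaining lower bounds of [2] limit either the number of inputs of a node or the available parameters. Each follows by writing $F_\lambda$ in a suitable way.

### 4.1. Networks of restricted structure

The *fan-in* of a node is the number of its non-zero incoming weights. The next statement is [2, Theorems 4.2 and 4.3].

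**Theorem 4.1.** REACH with simple specifications is NP-hard for

1. networks of ReLU and identity nodes in which every ReLU node has fan-in at most one, and
2. ReLU networks in which every node has fan-in at most two.

*Proof.* We keep the specifications of Theorem 3.5, so it suffices to compute $F_1$ on $[0,1]^V$.

(1) Compute each $x_v-\sum_{u\sim v}x_u$ in an identity node, feed it to its own ReLU node, and add the results in an identity node.

(2) Assume $n=|V|\ge2$ and let $r=\lceil\log_2n\rceil$. On non-negative values, a ReLU node with bias $0$ and weights in $\{0,1\}$ simply adds. Hence any sum of at most $n$ non-negative values is computed by a binary tree of such nodes with exactly $r$ layers, where missing summands get weight $0$. Use the first $r$ layers to provide $x_v$ and $\sum_{u\sim v}x_u$ for every $v$. Use the next layer to compute each $h_v$ from these two values, and $r$ more layers to add the $h_v$. This takes $O(n^2)$ nodes. ∎

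### 4.2. Networks with restricted parameters

Lemma 3.4 only requires that the neighbours of a vertex weigh at least as much as the vertex itself, with the opposite sign. Any two numbers of opposite signs can play these roles. We obtain [2, Theorem 4.7], now with one hidden layer and one output.

**Theorem 4.2.** Let $c,d\in\mathbb Q^{>0}$. REACH is NP-hard for ReLU networks in $\mathit{NN}(\{-c,0,d\})$ with one hidden layer, one output and all biases zero, and simple specifications.

*Proof.* Write $\{-c,d\}=\{a,b\}$ with $|a|\le|b|$, so that $\lambda=-b/a\ge1$. Given $(G,k)$, take the inputs $z_v$, the hidden nodes

$$
\mathrm{ReLU}\Bigl(a z_v+b\sum_{u\sim v}z_u\Bigr)\qquad(v\in V),
$$

and one output node $y$ whose incoming weights are all $d$. Setting $x_v=az_v$, the hidden nodes compute $h_v(x)$, so $y=d\,F_\lambda(x)$. By Lemma 3.4, the simple specifications $\bigwedge_v(0\le az_v\le1)$ and $y\ge dk$ can be met if and only if $\alpha(G)\ge k$. ∎

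If the input specification need not be simple, zero can be dropped as well. This is [2, Theorem 4.8] for $c=d$, and our argument covers all $c$ and $d$.

**Theorem 4.3.** Let $c,d\in\mathbb Q^{>0}$. REACH is NP-hard for ReLU networks in $\mathit{NN}(\{-c,d\})$ with one hidden layer and one output.

*Proof.* We modify the instance of Theorem 4.2, whose zero weights all lie between the input layer and the hidden layer.

Split each input as $z_v=p_v+q_v$, where $p_v$ and $q_v$ are new inputs replacing $z_v$. Make this substitution in the input specification and add the constraint $dp_v-cq_v=0$. Every real $z_v$ has exactly one such splitting, namely $p_v=\frac{c}{c+d}z_v$ and $q_v=\frac{d}{c+d}z_v$. Put each non-zero weight of $z_v$ on both $p_v$ and $q_v$. Replace each zero weight of $z_v$ by $d$ on $p_v$ and $-c$ on $q_v$, which again contributes zero.

Next, give each hidden node the bias $d$ and cancel it with weight $d$ from one further input, which the specification fixes to $-1$. No hidden value has changed. Finally, give the output node the bias $d$ and require $y\ge dk+d$. The new instance is equivalent to the old one and uses only the parameters $-c$ and $d$. ∎

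## 5. Conclusion and outlook

We have reproved the NP-completeness of REACH and each restricted lower bound of [2]. The upper bound rests on Cramer's rule. The lower bounds rest on the fact that two numbers cannot each exceed the other. The basic hard network has one hidden node per vertex and no biases, and its first weight matrix is the identity matrix minus the adjacency matrix.

The proof of Lemma 3.4 uses little about ReLU. It goes through unchanged for any activation that vanishes on $(-\infty,0]$, maps $[0,1]$ into itself and sends $1$ to $1$. The same reduction may therefore be convenient for other network models in which exact Boolean gadgets are awkward to build.
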